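\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}

\title{Minimum Structural Sensor Placement for Switched Linear Systems with Unknown Inputs: Sharp Switching Bounds for Generic Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the placement of dedicated sensors in continuous-time switched linear systems with $m\ge2$ modes, where the unknown inputs obey a switched linear model and the observer knows the switching signal. The existing structural conditions guarantee state and input observability along \emph{some} signal.
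First, we show that they are necessary and sufficient along \emph{every} signal with generic dwell times and at least $2L-1$ rounds. Here $L$ is the number of unmeasured variables, and a round is a time interval in which each mode is visited.
Moreover, for polynomially bounded integer costs, we compute in deterministic almost-linear time a placement of minimum cost for all these signals. The algorithm also specifies a mode sequence with at most $\sum_{r=1}^{L}\min\{r,m\}$ segments that suffices for generic dwell times.
Lastly, we prove that both switching bounds are exact in the worst case. For $N$ states and inputs in total, our algorithm always applies with $2N-3$ rounds, whereas the problem is NP-hard with two modes and at least $2N-N^{\varepsilon}$ rounds, for each fixed $\varepsilon>0$.
As a by-product, the worst-case number of switches needed to control a controllable $N$-dimensional continuous-time system with $2\le m\le N$ modes and freely chosen dwell times is exactly $mN-m(m-1)/2-1$.
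\end{abstract}

\section{Introduction}\label{sec:intro}

Power networks with reconfigurable lines and teams of agents with intermittent links are commonly described by switched linear time-invariant (LTI) systems. Loads and other external effects enter these descriptions as unknown inputs. Switching can reduce the number of sensors needed to recover the states and the inputs, because one mode may carry information to a place from which another mode carries it to a sensor.

However, this saving depends on the switching that actually takes place. An operator may have no say in the order of the modes, or may be able to afford only a few switches. A sensor placement should therefore come with a description of the signals along which it works.

Previous work on sensor placement leaves the signal unrestricted. Liu, Lin and Chen~\cite{liu} gave a graph criterion for the structural controllability of switched systems, and Zhang, Xia and Li~\cite{cactus} later closed a gap in its proof. Pequito and Pappas~\cite{pp} solved the associated actuator placement problem and showed that minimizing the number of modes in use is NP-hard. Constrained variants are treated in~\cite{constrained}. Reed, Ramos, Bogdan and Pequito~\cite{reed} obtained the corresponding conditions for $n$ states and $p$ unknown inputs. Their main algorithm finds a minimum placement in time $O((mN+\alpha)^{2.373})$, where $N=n+p$ and $\alpha$ is the number of target strongly connected components. The resulting placement is observable along a suitably chosen signal, but it can fail along a given signal that visits every mode many times. For a given sequence of independently parameterized modes, bounds on the generic reachable dimension appear in~\cite{temporal}.

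A second line of work asks how long a suitable signal must be. A single signal suffices to realize controllability~\cite{sgl,xw}, and its number of switches was estimated in~\cite{jwg}. According to the account of Mason and Girard~\cite[Section~1 and references 13, 14 therein]{mg}, the known bound in dimension $N$ is $N(N+1)/2-1$ switches, and it is tight when the number of modes is unrestricted. They prove related bounds in discrete time and point out the gap that remains there when $m<N$. For a fixed periodic signal, a linear number of periods achieves whatever that signal can achieve (see, e.g.,~\cite{periodic}), but this may be less than other signals achieve. We are not aware of an earlier exact continuous-time bound for all $m<N$, or of a sharp guarantee for arbitrary mode orders.

Our contributions strengthen both the conditions and the algorithm of~\cite{reed}, within the same model. Let $m\ge2$, let $L$ be the number of unmeasured variables, and put
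\begin{equation}\label{eq:Lambda}
\Lambda(m,L)=\sum_{r=1}^{L}\min\{r,m\},\qquad\text{so that}\qquad \Lambda(m,L)=mL-\frac{m(m-1)}2\quad\text{if } m\le L .
\end{equation}
\begin{enumerate}
\item The conditions of~\cite{reed} are necessary and sufficient along every signal with generic dwell times and at least $2L-1$ rounds, in whatever order each round visits the modes. The threshold $2L-1$ cannot be lowered.
\item If the signal may be designed, then $\Lambda(m,L)$ segments suffice, and some systems need that many. For fixed $m$, this replaces the quadratic bound by an exact linear one.
\item For polynomially bounded integer costs, a cheapest placement and a description of such a mode sequence can be computed in time $s^{1+o(1)}$, where $s=O(mN^2)$ is the size of the sparsity patterns.
\item That placement is optimal for every signal with generic dwell times and at least $2N-3$ rounds. With $2N-N^\varepsilon$ rounds the problem is NP-hard.
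\end{enumerate}
The running time in item~3 comes from applying the flow algorithm of~\cite{flow} to matching formulations of the kind used in~\cite{pp,reed,cost}. The main new ingredient is Theorem~\ref{th:numeric}, which underlies items~1 and~2 and holds for numerical systems as well as structured ones.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states the conditions and the algorithm. Section~\ref{sec:special} examines the classes of systems that give the lower bounds. Section~\ref{sec:control} applies the results to controllability, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

\section{Problem statement}\label{sec:problem}

As in~\cite{reed}, the state $x(t)\in\R^n$ and the unknown input $d(t)\in\R^p$ satisfy
\[
\dot x=A_{\sigma(t)}x+F_{\sigma(t)}d,\qquad \dot d=Q_{\sigma(t)}d,\qquad y=Cx+Dd ,
\]
where $\sigma(t)\in\mathbb M=\{1,\dots,m\}$ and $m\ge2$. With $z=[d^\intercal\ x^\intercal]^\intercal\in\R^N$, this reads
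\begin{equation}\label{eq:sys}
\dot z=M_{\sigma(t)}z,\qquad y=Hz,\qquad
M_k=\begin{bmatrix}Q_k&0\\F_k&A_k\end{bmatrix},\qquad H=\begin{bmatrix}D&C\end{bmatrix}.
\end{equation}
We write $L=N-\rank H$. The case $p=0$ is allowed, so the $M_k$ may be arbitrary square matrices.

A \emph{signal} is a right-continuous map $\sigma:[0,T_f)\to\mathbb M$ with finitely many maximal intervals of constancy, called \emph{segments}. It is described by its \emph{mode sequence} $w=(w_1,\dots,w_\ell)$ and its \emph{dwell times} $\tau\in\R_{>0}^\ell$, and it has $\ell-1$ switches. As in~\cite[Definition~1]{reed}, the signal is available when the state and the input are reconstructed.

\begin{definition}[Observability along a signal]
System~\eqref{eq:sys} is \emph{(state and input) observable along} $\sigma$ if $y\equiv0$ on $[0,T_f)$ implies $z(0)=0$. It is \emph{jointly observable} if no nonzero subspace of $\ker H$ is invariant under all the $M_k$; equivalently, if the rows of the products $HM_{k_1}\cdots M_{k_j}$, $j\ge0$, span $\R^{1\times N}$.\hfill$\circ$
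\end{definition}

A trajectory that starts in a common invariant subspace stays in it. Hence observability along any one signal implies joint observability.

\begin{definition}[Rounds and generic signals]
The \emph{number of rounds} $R(\sigma)$ is the largest number of consecutive intervals into which $[0,T_f)$ can be cut so that, in each interval, every mode is active for a positive time. Cuts may fall inside segments, and $R(\sigma)=0$ if some mode is never active. The signal is \emph{generic} if $\tau_2/\tau_1,\dots,\tau_\ell/\tau_1$ are algebraically independent over $\mathbb Q$.\hfill$\circ$
\end{definition}

The number of rounds depends only on $w$, so we also write $R(w)$. If every mode is active in every window of length $T$, then $R(\sigma)\ge\lfloor T_f/T\rfloor$. For each $w$ and each $T_f$, almost all dwell times with sum $T_f$ give a generic signal. Genericity does not refer to the system.

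We assume that only the patterns $\bar M_k\in\{0,\star\}^{N\times N}$ are known. A \emph{realization} replaces the entries $\star$ by arbitrary real numbers, independently across entries and modes. Sensors are dedicated: for a set $\J\subseteq\{1,\dots,N\}$, the matrix $H$ has the rows $e_j^\intercal$, $j\in\J$, and so $L=N-|\J|$. Nonzero sensor gains would not affect observability. We call $\J$ \emph{feasible for} $\sigma$ if some realization is observable along $\sigma$. Given costs $c_j\ge0$, the problem is
\begin{equation}\tag{$\mathcal P_\sigma$}
\min_{\J\subseteq\{1,\dots,N\}}\ \sum_{j\in\J}c_j\qquad\text{s.t.}\qquad \J\text{ is feasible for }\sigma .
\end{equation}
The algorithm of~\cite{reed} solves the version in which all costs equal one and $\sigma$ may be chosen freely.

\section{Minimum Structural Sensor Placement along a Switching Signal}\label{sec:main}

We first recall the known structural conditions. We then identify mode sequences along which they remain sufficient, and finally give an algorithm for $\mathcal P_\sigma$.

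An entry $[\bar M_k]_{ij}=\star$ defines an \emph{edge of mode} $k$ from variable $j$ to variable $i$. A \emph{target-SCC} is a strongly connected component of the digraph of all these edges that no edge leaves. A \emph{matching} of a pattern pairs distinct columns with distinct rows through entries $\star$. We call $\J$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $\J$ meets every target-SCC, or equivalently, every variable has a path (possibly of length zero) to $\J$;
\item[(ii)] the stacked pattern $[\bar M_1;\dots;\bar M_m]$ has a matching that covers all columns outside $\J$.
\end{enumerate}
These are the conditions of~\cite{reed}. We use the following published result, which is the transposed form of the criterion in~\cite{liu}; see also~\cite{cactus} and~\cite[Theorems~1--3]{pp}.

\begin{proposition}[Known criterion]\label{prop:known}
For any positive number of modes, $\J$ is admissible if and only if some realization is jointly observable. In that case almost every realization is jointly observable.\hfill$\circ$
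\end{proposition}

Next, we describe the short mode sequences. For $\mathbb K\subseteq\mathbb M$, let $W(\mathbb K)$ be the smallest space of row vectors that contains the row space $\row H$ and is invariant under right multiplication by $M_k$ for all $k\in\mathbb K$.

\begin{definition}[Progressive list and staircase]
A list $\pi=(\pi_1,\dots,\pi_\mu)$ of distinct modes is \emph{progressive} if
\[
\row H\subsetneq W(\{\pi_1\})\subsetneq W(\{\pi_1,\pi_2\})\subsetneq\dots\subsetneq W(\{\pi_1,\dots,\pi_\mu\})=\R^{1\times N}.
\]
Its \emph{staircase} is the mode sequence made of $L$ blocks, where block $r$ is $(\pi_{\min\{r,\mu\}},\dots,\pi_2,\pi_1)$. If $\mu=1$, the blocks merge into one segment.\hfill$\circ$
\end{definition}

For instance, $\pi=(1,2,3)$ and $L=4$ give $(1\,|\,2,1\,|\,3,2,1\,|\,3,2,1)$. A staircase has at most $\Lambda(m,L)$ segments. Every jointly observable system with $L\ge1$ has a progressive list: as long as $W(\mathbb K)\ne\R^{1\times N}$, some mode fails to preserve $W(\mathbb K)$, and we append that mode.

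\begin{theorem}[Observability along a mode sequence]\label{th:numeric}
Let $M_1,\dots,M_m,H$ be real matrices such that~\eqref{eq:sys} is jointly observable and $L\ge1$. Suppose that the mode sequence $w$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $R(w)\ge 2L-1$;
\item[(b)] $w$ consists of $L$ repetitions of one permutation of $\mathbb M$;
\item[(c)] $w$ is the staircase of a progressive list.
\end{enumerate}
Then, for almost all $\tau\in\R^\ell_{>0}$, the system is observable along the signal $(w,\tau)$.\hfill$\circ$
\end{theorem}

The exceptional dwell times in Theorem~\ref{th:numeric} depend on the matrices. In the structural setting, one generic signal serves all patterns at once.

\begin{theorem}[Necessary and sufficient conditions along a given signal]\label{th:conditions}
Let $\J$ be a sensor set with $L=N-|\J|\ge1$. Let $\sigma$ be a generic signal that has at least $2L-1$ rounds, or whose mode sequence consists of $L$ repetitions of one permutation of $\mathbb M$. Then $\J$ is feasible for $\sigma$ \underline{if and only if} conditions (i) and (ii) hold. In that case, almost every realization is observable along $\sigma$.\hfill$\circ$
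\end{theorem}

Conditions (i) and (ii) are necessary along every signal, generic or not. If $L=0$, then $\J$ is trivially feasible for every signal.

Algorithm~\ref{alg:main} has two parts. Steps 1--3 find a cheapest admissible set by a matching with one extra vertex per target-SCC, a device taken from~\cite{pp,reed,cost}. Steps 4 and 5 find a list that is progressive for almost every realization, without computing the spaces $W(\mathbb K)$.

\begin{algorithm}[H]
\caption{Dedicated sensors and a mode sequence}\label{alg:main}
\textbf{Input:} the positions of the entries $\star$ of $\bar M_1,\dots,\bar M_m$, and the costs $c_1,\dots,c_N$.\\
\textbf{Output:} a sensor set $\J^*$ and a list of modes $\pi$.
\begin{algorithmic}[1]
\STATE \textbf{Compute} the target-SCCs $\mathcal S_1,\dots,\mathcal S_\alpha$ and the numbers $\gamma_a=\min_{j\in\mathcal S_a}c_j$.
\STATE \textbf{Find} a minimum-weight matching that covers all columns $j=1,\dots,N$ in the following bipartite graph. Column $j$ is joined to each row of $[\bar M_1;\dots;\bar M_m]$ in which it has a $\star$, with weight $0$; to a vertex $t_a$ if $j\in\mathcal S_a$, with weight $c_j-\gamma_a$; and to a private vertex $y_j$, with weight $c_j$.
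\STATE \textbf{Set} $\J^*$ to the columns not matched to rows, together with a cheapest variable of each $\mathcal S_a$ whose vertex $t_a$ is unmatched.
\STATE \textbf{Start} with $\pi$ empty. Call a variable \emph{reached} if it has a path to $\J^*$ that uses only edges of listed modes. While some variable is unreached, append a mode that has an edge from an unreached variable to a reached one.
\STATE \textbf{Give} weight $0$ to the rows of the listed modes and weight $k$ to the rows of each unlisted mode $k$. Find a minimum-weight matching of $[\bar M_1;\dots;\bar M_m]$ that covers exactly the columns outside $\J^*$. Append, in increasing order, the unlisted modes that have a matched row.
\end{algorithmic}
\end{algorithm}

Let $s$ be $N+m$ plus the total number of entries $\star$ in the patterns.

\begin{theorem}[Soundness and complexity]\label{th:algorithm}
For nonnegative integer costs bounded by a polynomial in $s$, Algorithm~\ref{alg:main} runs in deterministic time $s^{1+o(1)}$. No set cheaper than $\J^*$ is feasible for any signal. If $L=N-|\J^*|\ge1$, then $\J^*$ solves $\mathcal P_\sigma$ for every generic signal $\sigma$ of one of the following kinds:
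\begin{enumerate}
\item[(a)] $R(\sigma)\ge2L-1$, which holds in particular if $R(\sigma)\ge2N-3$;
\item[(b)] the mode sequence consists of $L$ repetitions of one permutation of $\mathbb M$;
\item[(c)] the mode sequence is the staircase of $\pi$, which has at most $\Lambda(m,L)$ segments.
\end{enumerate}
If $L=0$, then $\J^*$ solves $\mathcal P_\sigma$ for every signal.\hfill$\circ$
\end{theorem}

\begin{remark}
With unit costs, Step~2 is an unweighted maximum matching problem once the private vertices are removed. The Hopcroft--Karp algorithm~\cite{hk} then gives $\J^*$ in time $O(s\sqrt N)$, which is the analogue of Olshevsky's bound for a single mode~\cite{olshevsky}.\hfill$\diamond$
\end{remark}

Supersets of admissible sets are admissible. Enlarging $\J^*$ until $L\le\lceil R/2\rceil$ and applying Theorem~\ref{th:conditions} gives a trade-off between sensors and rounds.

\begin{corollary}\label{cor:tradeoff}
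With unit costs, if $\sigma$ is generic and $R(\sigma)\ge R$, then the optimal value of $\mathcal P_\sigma$ lies between $|\J^*|$ and $\max\{|\J^*|,\,N-\lceil R/2\rceil\}$.\hfill$\circ$
\end{corollary}

\subsection*{Example 1}
Take two states, two constant inputs and three modes. The only nonzero derivatives are
\[
\dot x_1=a x_2\ \text{ in mode 1},\qquad \dot x_2=f_1d_1\ \text{ in mode 2},\qquad \dot x_2=f_2d_2\ \text{ in mode 3}.
\]
With unit costs, Algorithm~\ref{alg:main} measures only $x_1$, so $L=3$, and it may return $\pi=(1,2,3)$. Along the staircase $(1,2,1,3,2,1)$, the slopes of $y$ in the three segments of mode 1 are
\[
ax_2(0),\qquad a\bigl(x_2(0)+\tau_2f_1d_1\bigr),\qquad a\bigl(x_2(0)+(\tau_2+\tau_5)f_1d_1+\tau_4f_2d_2\bigr).
\]
They determine $x_2(0)$, $d_1$ and $d_2$ whenever $af_1f_2\ne0$. The order matters: along the rearrangement $(1,2,1,2,1,3)$, the input $d_2$ never affects the output.

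The example also shows that genericity cannot be dropped. Repeat $(3,2,1)$ any number of times with equal dwell times. For every realization, the output vanishes if $x(0)=0$ and $f_1d_1+f_2d_2=0$.

\section{Special Classes of Systems and Sharpness of the Bounds}\label{sec:special}

The lower bounds come from three classes of systems. In their descriptions, every derivative that is not mentioned is zero and every coefficient is free.

\subsection{Stars}
The \emph{star} has one state $x$ and inputs $d_1,\dots,d_{N-1}$, with $\dot x=\sum_if_id_i$ in mode 1 and $\dot d_i=q_id_i$ in mode 2. A sensor set is admissible exactly when it contains $x$.

\begin{theorem}\label{th:star}
Let $m\ge2$ and $N>L\ge1$.
\begin{enumerate}
\item[(a)] For each $R\ge0$ there is a mode sequence with at least $R$ rounds along which, for all dwell times, the star needs at least $N-\lceil R/2\rceil$ sensors. Hence the thresholds $2L-1$ and $2N-3$ cannot be lowered, and the upper bound of Corollary~\ref{cor:tradeoff} is attained.
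\item[(b)] Suppose that, for all patterns with $N$ variables, every admissible set of size $N-L$ is feasible for $\sigma$. Then $\sigma$ has at least $mL$ segments. Hence the cyclic sequences of Theorem~\ref{th:conditions} are shortest among those that do not depend on the pattern.\hfill$\circ$
\end{enumerate}
\end{theorem}

\subsection{Chains}
The \emph{chain with labels} $k_1,\dots,k_L\in\mathbb M$ has states $v_0,\dots,v_{L-1}$ and a constant input $v_L$, with $\dot v_{j-1}=a_jv_j$ in mode $k_j$. To have $N$ variables, we add $N-L-1$ isolated states. We measure these and $v_0$, which is an admissible set of size $N-L$.

\begin{theorem}\label{th:chain}
Let $m\ge2$ and $N>L\ge1$.
\begin{enumerate}
\item[(a)] If $k_j\equiv j\pmod m$ for all $j$, then no realization of the chain is observable along a signal with fewer than $\Lambda(m,L)$ segments.
\item[(b)] For every signal $\sigma$ with $R(\sigma)<L$, there are labels for which no realization of the chain is observable along $\sigma$.\hfill$\circ$
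\end{enumerate}
\end{theorem}

Thus, for each generic signal, the largest $L$ for which conditions (i) and (ii) always suffice lies between $\lceil R(\sigma)/2\rceil$ and $R(\sigma)$.

\begin{remark}
Chain-like systems also give the discrete-time lower bounds of~\cite{mg}. Sequences of staircase shape are used there to control those particular examples, and the number $\Lambda(m,N)$ arises there in an example with singular matrices. Theorem~\ref{th:numeric}(c) shows that, in continuous time, a staircase works for every jointly observable system.\hfill$\diamond$
\end{remark}

\subsection{Two alternating modes}
The mode sequence made of $h$ repetitions of $(1,2)$ has $2h-1$ rounds. By Lemma~\ref{lem:analytic} in the Appendix, all generic signals with a given mode sequence have the same feasible sets.

\begin{theorem}\label{th:hard}
Fix $\varepsilon>0$. Given patterns with two modes and $N$ variables, and an integer $h$ with $2h-1\ge2N-N^\varepsilon$, it is NP-hard to compute the optimal value of $\mathcal P_\sigma$ with unit costs, where $\sigma$ is a generic signal whose mode sequence repeats $(1,2)$ exactly $h$ times.\hfill$\circ$
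\end{theorem}

\section{Application to Mode-Dependent Outputs and Controllability}\label{sec:control}

Theorem~\ref{th:numeric} also settles the worst-case number of switches for general continuous-time systems. We say that $\dot z=M_{\sigma(t)}z+B_{\sigma(t)}u$ is \emph{controllable along} $\sigma$ if every state can be reached from the origin at time $T_f$ under that signal.

\begin{corollary}\label{cor:control}
Let $m\ge2$ and $z\in\R^N$. If the system $\dot z=M_{\sigma(t)}z$, $y=H_{\sigma(t)}z$ is observable along some signal, then it is observable along a signal with at most $\Lambda(m,N)-1$ switches. This bound is attained for every $m\ge2$ and $N\ge1$. The system is also observable along every mode sequence with at least $2N-1$ rounds, for almost all dwell times. The same statements hold for the controllability of $\dot z=M_{\sigma(t)}z+B_{\sigma(t)}u$.\hfill$\circ$
\end{corollary}

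For $m\ge N$ we recover the known value $N(N+1)/2-1$. For $2\le m<N$ the value is strictly smaller, and for two modes it is $2N-2$.

\section{Conclusions}\label{sec:conclusions}

We showed that a cheapest sensor set satisfying the structural conditions can be found in almost-linear time, for polynomially bounded integer costs. With generic dwell times, it remains optimal along every signal with at least $2L-1$ rounds and along an explicit sequence of at most $\Lambda(m,L)$ segments. Both numbers are exact in the worst case, although a particular system may need less switching.

The results assume a known signal and a linear model for the inputs, and they concern exact reconstruction. Two questions remain open here: which mode sequences with between $L$ and $2L-2$ rounds work for all patterns, and how to choose dwell times that make the reconstruction well conditioned.

\section*{Appendix}

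We repeatedly use the fact that the zero set of a nonzero real-analytic function on $\R^a$ has measure zero. In particular, a matrix with analytic entries attains its maximal rank on an open dense set of full measure.

\begin{lemma}\label{lem:analytic}
Fix a mode sequence $w$.
\begin{enumerate}
\item[(a)] A system that is observable along $(w,\tau)$ for one $\tau\in\R_{>0}^\ell$ is so for almost all $\tau\in\R_{>0}^\ell$.
\item[(b)] If $\J$ is feasible for one signal with mode sequence $w$, then, along each generic signal with mode sequence $w$, almost every realization is observable.\hfill$\circ$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
By the Cayley--Hamilton theorem, observability along $(w,\tau)$ is equivalent to rank $N$ for the matrix with row blocks
\[
HM_{w_i}^{\,j}\,e^{\tau_{i-1}M_{w_{i-1}}}\cdots e^{\tau_1M_{w_1}},\qquad 1\le i\le\ell,\quad 0\le j<N .
\]
This matrix is analytic in $\tau$, which proves (a).

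For (b), let $\theta$ be the vector of free entries. By hypothesis, some $N\times N$ minor $\Delta(\theta,\tau)$ is not identically zero. In block $(i,j)$, the coefficient of a monomial $\theta^\beta$ is zero or a homogeneous polynomial in $\tau$ of degree $|\beta|-j$ with rational coefficients. Hence $\Delta=\sum_\beta P_\beta(\tau)\theta^\beta$, where each $P_\beta$ is a homogeneous rational polynomial and some $P_\beta$ is nonzero. That polynomial does not vanish at generic dwell times. For such $\tau$, the analytic function $\Delta(\cdot,\tau)$ is therefore nonzero almost everywhere.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:numeric}(a):}
We use the standard sequence of subspaces (cf.~\cite{sgl,mg})
\[
U_0=\R^N,\qquad U_1=\ker H,\qquad U_{j+1}=\{z\in U_j: M_kz\in U_j\text{ for all }k\}\quad(j\ge1).
\]
They satisfy $M_kU_j\subseteq U_{j-1}$ for $j\ge1$. If $U_{j+1}=U_j$ with $j\ge1$, then $U_j$ is a common invariant subspace of $\ker H$, and so it is zero. Consequently,
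\begin{equation}\label{eq:dimU}
\dim U_j\le L+1-j\qquad\text{whenever } j\ge1\text{ and }U_j\ne\{0\}.
\end{equation}
The undetected directions will move through these subspaces like particles in an exclusion process: a direction advances towards the output whenever the level in front of it is empty. The next claim makes this precise.

\smallskip
\emph{Claim.} Let $K\subseteq U_1$ be a subspace and let $\delta_j=\dim(K\cap U_j)$. Let $(k_1,\dots,k_a)$ contain every mode, and put $\Phi(u)=e^{u_aM_{k_a}}\cdots e^{u_1M_{k_1}}$. Then there is $u\in\R^a_{>0}$ such that, for all $j\ge1$,
\begin{equation}\label{eq:move}
\dim(\Phi(u)K\cap U_j)\le\delta_j,\qquad\text{with strict inequality if }\delta_{j-1}=\delta_j>\delta_{j+1}.
\end{equation}

To prove the claim, let $\psi_j:\R^N\to\R^N/U_j$ be the quotient map. Since $\Phi(u)$ is invertible,
\[
\dim(\Phi(u)K\cap U_j)=\dim K-\rank\bigl(\psi_j\Phi(u)|_K\bigr).
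\]
This dimension takes its minimum over $\R^a$ at almost every $u$. There are finitely many distinct $U_j$, so some positive $u$ attains all the minima at once. It thus suffices to satisfy~\eqref{eq:move} for each $j$ separately, with any $u\in\R^a$. The choice $u=0$ gives the weak inequality.

Suppose that $\delta_{j-1}=\delta_j>\delta_{j+1}$. Choose $z\in(K\cap U_j)\setminus U_{j+1}$ and a mode $k$ with $M_kz\notin U_j$. Then $M_kz\notin K+U_j$. Indeed, if $M_kz=z'+z''$ with $z'\in K$ and $z''\in U_j$, then $z'\in K\cap U_{j-1}=K\cap U_j$, which forces $M_kz\in U_j$. Now take $z_1,\dots,z_b\in K$ whose images form a basis of $\psi_jK$, so that $b=\dim K-\delta_j$. As $\eta\to0$, the vectors
\[
\psi_je^{\eta M_k}z_1,\ \dots,\ \psi_je^{\eta M_k}z_b,\qquad \eta^{-1}\psi_je^{\eta M_k}z
\]
converge to the independent vectors $\psi_jz_1,\dots,\psi_jz_b,\psi_jM_kz$. Hence $\psi_je^{\eta M_k}|_K$ has rank at least $b+1$ for small $\eta\neq0$. Since $k$ occurs in $(k_1,\dots,k_a)$, the matrix $e^{\eta M_k}$ is a value of $\Phi$. This proves the claim.

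\smallskip
Cut $w$ into exactly $2L-1$ rounds, merging surplus rounds. A cut may divide a segment into pieces. We choose positive durations for the pieces one round at a time, and the dwell time of a segment is the sum over its pieces. Start from $K_0=U_1$. In round $r$, apply the claim to $K_{r-1}$, let $\Phi_r$ be the resulting transition matrix, and put $K_r=\Phi_rK_{r-1}\cap U_1$. A trajectory with zero output lies in $K_r$ at the end of round $r$.

Let $\delta_j(r)=\dim(K_r\cap U_j)$, and note that $\delta_0(r)=\delta_1(r)$. We show by induction on $r$ that
\begin{equation}\label{eq:invariant}
2\delta_j(r)+j+r\le2L+1\qquad\text{whenever } j\ge1\text{ and }\delta_j(r)>0 .
\end{equation}
For $r=0$ this follows from~\eqref{eq:dimU}. Suppose that it holds for $r$ and that $\delta_j(r+1)>0$. By~\eqref{eq:move}, $\delta_j(r+1)\le\delta_j(r)$. Write $\Gamma=2\delta_j(r+1)+j+r+1$. At least one of the following cases occurs.
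\begin{itemize}
\item If $\delta_{j-1}(r)>\delta_j(r)$, then $j\ge2$ and $\Gamma\le2\delta_{j-1}(r)+(j-1)+r$.
\item If $\delta_{j+1}(r)=\delta_j(r)$, then $\Gamma\le2\delta_{j+1}(r)+(j+1)+r$.
\item If $\delta_{j-1}(r)=\delta_j(r)>\delta_{j+1}(r)$, then $\delta_j(r+1)<\delta_j(r)$, and $\Gamma\le2\delta_j(r)+j+r$.
\end{itemize}
In each case the dimension on the right is positive, so the induction hypothesis gives $\Gamma\le2L+1$.

For $j=1$ and $r=2L-1$, inequality~\eqref{eq:invariant} excludes $\delta_1(r)>0$. Thus $K_{2L-1}=\{0\}$. Transition matrices are invertible, so the system is observable for the chosen dwell times. Lemma~\ref{lem:analytic}(a) completes the proof.\qed

\medskip
For parts (b) and (c), fix $\mu\le m$ and put $G(u)=e^{u_1M_1}\cdots e^{u_\mu M_\mu}$ for $u\in\R^\mu$. This is the transition matrix of the block $(\mu,\dots,1)$. Let $P_1\subseteq P_2\subseteq\cdots$ be linear subspaces of $\R^\mu$. For $\mathbf u=(u^1,\dots,u^r)\in P_1\times\dots\times P_r$, define
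\[
S_r(\mathbf u)=\bigl[H;\ HG(u^1);\ HG(u^2)G(u^1);\ \dots;\ HG(u^r)\cdots G(u^1)\bigr],\qquad S_0=H .
\]
Let $\rho_r=\max_{\mathbf u}\rank S_r(\mathbf u)$, and let $V_r=\sum_{\mathbf u}\row S_r(\mathbf u)$. So $\rho_r$ measures what one experiment can reveal, and $V_r$ is what all experiments reveal together.

The next lemma is related to the classical principle that an observability rank which stalls once has reached its final value; see~\cite{ws} for systems with inputs. That principle uses identical steps. Here the steps need only be nested, which is what allows the shorter blocks of the staircase.

\begin{lemma}\label{lem:nested}
If $\rho_{r+1}=\rho_r$, then $\rho_{r+1}=\dim V_{r+1}$.\hfill$\circ$
\end{lemma}

\noindent\textbf{Proof:}
For $i\in\{r,r+1\}$, let $\Omega_i\subseteq P_1\times\dots\times P_i$ be the open dense set on which $S_i$ has rank $\rho_i$. The orthogonal projector $\Pi_i(\mathbf u)$ onto $\row S_i(\mathbf u)$ is smooth on $\Omega_i$, since the rank is constant there.

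Let $\mathbf u\in\Omega_r$ and $u'\in P_{r+1}$. The matrix $S_{r+1}(\mathbf u,u')$ contains the rows of $S_r(\mathbf u)$. So does $S_{r+1}(0,\mathbf u)$, because $G(0)=I$; the point $(0,\mathbf u)$ belongs to $P_1\times\dots\times P_{r+1}$ because the $P_i$ are nested. Since $\rho_{r+1}=\rho_r$, both points lie in $\Omega_{r+1}$, and
\begin{align}
\Pi_{r+1}(\mathbf u,u')&=\Pi_r(\mathbf u),\label{eq:append}\\
\Pi_{r+1}(0,\mathbf u)&=\Pi_r(\mathbf u).\label{eq:prepend}
\end{align}
Write $\partial_i$ for the differential with respect to the $i$th vector argument. The set $\Omega_r\times P_{r+1}$ is open and dense in $\Omega_{r+1}$, so~\eqref{eq:append} and continuity give $\partial_{r+1}\Pi_{r+1}=0$ on all of $\Omega_{r+1}$. Suppose that $\partial_{i+1}\Pi_{r+1}=0$ on $\Omega_{r+1}$, where $1\le i\le r$. Differentiating~\eqref{eq:prepend} gives $\partial_i\Pi_r=0$ on $\Omega_r$. Then~\eqref{eq:append}, density and continuity give $\partial_i\Pi_{r+1}=0$ on $\Omega_{r+1}$.

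By descending induction, $\Pi_{r+1}$ is locally constant. It therefore equals a fixed projector $\Pi$ of rank $\rho_{r+1}$ on a nonempty open set. The analytic identity $S_{r+1}(I-\Pi)=0$ holds on that set, and hence everywhere. Thus $\dim V_{r+1}\le\rho_{r+1}$. The reverse inequality is immediate.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:numeric}(b) and (c):}
In case (b), rename the modes so that the permutation is $(m,\dots,1)$, and put $\mu=m$ and $\mu_r=m$. In case (c), rename them so that the list is $(1,\dots,\mu)$, and put $\mu_r=\min\{r,\mu\}$. In both cases let $P_r$ be spanned by the first $\mu_r$ coordinate vectors. It suffices to show that
\begin{equation}\label{eq:dimV}
\dim V_r\ge N-L+r\qquad(1\le r\le L).
\end{equation}
Indeed, $\rho_0=N-L$, and by Lemma~\ref{lem:nested} either $\rho_{r+1}\ge\rho_r+1$ or $\rho_{r+1}=\dim V_{r+1}$. Induction then gives $\rho_L=N$. The dense set on which $S_L$ has rank $N$ contains a point whose free coordinates are all positive. For these dwell times, the outputs at time $0$ and at the ends of the $L$ blocks determine $z(0)$, the last output being a left limit. Lemma~\ref{lem:analytic}(a) then applies.

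To prove~\eqref{eq:dimV}, read the factors of $G(u^r)\cdots G(u^1)$ from left to right. Their modes form the word
\begin{equation}\label{eq:word}
(1,\dots,\mu_r)\,(1,\dots,\mu_{r-1})\cdots(1,\dots,\mu_1).
\end{equation}
Taking mixed partial derivatives at $\mathbf u=0$ shows that $V_r$ contains the rows of $HM_{i_1}\cdots M_{i_a}$ for every subsequence $(i_1,\dots,i_a)$ of~\eqref{eq:word}, whether contiguous or not.

Put $Z_0=\row H$. While $Z_{j-1}\ne\R^{1\times N}$, let $k_j$ be the least index with $Z_{j-1}M_{k_j}\not\subseteq Z_{j-1}$, and put $Z_j=Z_{j-1}+Z_{j-1}M_{k_j}$. Such an index exists and is at most $\mu$, because $W(\{1,\dots,\mu\})=\R^{1\times N}$. We have $\dim Z_j\ge N-L+j$, and $Z_j$ is spanned by the rows of the products indexed by subsequences of $(k_1,\dots,k_j)$. Fix $r\le L$. Let $j=r$, or let $j$ be the last step of the construction if it stops earlier. In both cases $\dim Z_j\ge N-L+r$. It remains to show that $(k_1,\dots,k_j)$ is a subsequence of~\eqref{eq:word}.

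In case (b), place $k_i$ in the $i$th parenthesis. In case (c), we first observe that
\begin{equation}\label{eq:growth}
k_i\le a+1,\qquad\text{where } a=\max\{0,k_1,\dots,k_{i-1}\}.
\end{equation}
Otherwise $Z_{i-1}$ would be invariant under $M_1,\dots,M_{a+1}$, with $a+1\le\mu$. This would give
\[
W(\{1,\dots,a+1\})\subseteq Z_{i-1}\subseteq W(\{1,\dots,a\}),
\]
which is impossible for a progressive list.

Now place $k_i$ in parenthesis number $b_i=1+|\{1\le i'<i:k_{i'+1}\le k_{i'}\}|$, counted from the left. Letters placed in the same parenthesis are strictly increasing, so the order is respected. By~\eqref{eq:growth}, each of the values $2,\dots,k_i$ first occurs at a position between $2$ and $i$, where it exceeds the preceding letter. Hence $b_i\le i-k_i+1\le r-k_i+1$. Parenthesis $b_i$ therefore exists, and its largest letter is $\min\{r-b_i+1,\mu\}\ge k_i$, as required.\qed

\medskip
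\noindent\textbf{Proof of Theorem~\ref{th:conditions}:}
If $\J$ is feasible for any signal, then some realization is jointly observable, and $\J$ is admissible by Proposition~\ref{prop:known}. Conversely, let $\J$ be admissible. Proposition~\ref{prop:known} provides a jointly observable realization. By Theorem~\ref{th:numeric}(a) or (b), it is observable along some signal with the same mode sequence as $\sigma$. By Lemma~\ref{lem:analytic}(b), almost every realization is observable along $\sigma$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:algorithm}:}
\emph{The sensor set.} The private vertices ensure that the matching in Step~2 exists. Let $\kappa$ be its weight. All columns outside $\J^*$ are matched to rows. Moreover, $\J^*$ meets each $\mathcal S_a$, either in the column matched to $t_a$ or in the variable added in Step~3. So $\J^*$ is admissible, and its cost is at most $\kappa+\sum_a\gamma_a$.

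Conversely, let $\J$ be admissible. Match the columns outside $\J$ to rows, match one element of each $\J\cap\mathcal S_a$ to $t_a$, and match the other elements of $\J$ to their private vertices. This matching has weight $\sum_{j\in\J}c_j-\sum_a\gamma_a$, which must be at least $\kappa$. Thus $\J^*$ is a cheapest admissible set. Feasible sets are admissible, so no cheaper set is feasible for any signal. This settles the case $L=0$, and we assume $L\ge1$ from now on. Statements (a) and (b) follow from Theorem~\ref{th:conditions}, noting that $L\le N-1$ by condition (i).

\smallskip
\emph{The list.} We show that $\pi$ is progressive for almost every realization. Statement (c) then follows from Theorem~\ref{th:numeric}(c) and Lemma~\ref{lem:analytic}(b).

Each entry of a product $HM_{k_1}\cdots M_{k_a}$ is a sum of monomials indexed by walks, all with coefficient $+1$. Hence the following holds for almost every realization and all $\mathbb K\subseteq\mathbb M$: some vector of $W(\mathbb K)$ has a nonzero $j$th coordinate if and only if $j$ has a path to $\J^*$ through edges of modes in $\mathbb K$. By condition (i), Step~4 can continue until all variables are reached. Each mode that it appends enlarges the reached set, and so it strictly enlarges $W$.

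Now let Step~5 append mode $k$ to the set $\mathbb K$ of modes listed before it. Put
\[
Z(\mathbb K)=\row H+\sum_{k'\in\mathbb K}\row M_{k'},\qquad\text{so that}\qquad W(\mathbb K)\subseteq Z(\mathbb K).
\]
For almost every realization, a set of $L$ rows of $[M_1;\dots;M_m]$ is a basis modulo $\row H$ exactly when it can be matched to the columns outside $\J^*$. The rows matched in Step~5 therefore form a basis of minimum weight modulo $\row H$. Every row of weight less than $k$ lies in the span of $\row H$ and the matched rows of weight less than $k$, since otherwise an exchange would lower the weight. All rows of the modes in $\mathbb K$ have weight less than $k$. Hence a matched row of $M_k$ lies outside $Z(\mathbb K)$, and so $\bar M_k$ has a free entry $(i,j)$ with $e_j^\intercal\notin Z(\mathbb K)$.

This last property involves only the parameters of the modes in $\mathbb K$, and it holds for almost all of them. For almost all of them there is also $\omega\in W(\mathbb K)$ with $\omega_i\ne0$, because every variable was reached in Step~4. Fix such parameters. The realizations of $\bar M_k$ with $\omega M_k\in W(\mathbb K)$ form a linear subspace. It is proper, because $\omega e_ie_j^\intercal=\omega_ie_j^\intercal\notin W(\mathbb K)$. By Fubini's theorem, $W(\mathbb K\cup\{k\})\supsetneq W(\mathbb K)$ for almost every realization.

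Finally, the listed modes alone satisfy condition (i), by Step~4, and condition (ii), by Step~5. By Proposition~\ref{prop:known}, the last space $W$ equals $\R^{1\times N}$ for almost every realization.

\smallskip
\emph{Complexity.} Steps 1 and 3 take time $O(s)$. Step~4 is a backward search from $\J^*$. When a variable is reached, we scan its incoming edges. We follow those of listed modes, and we store each of the others both in a bucket for its mode and on a common stack. When the search halts before reaching every variable, we pop the stack until we find an edge with an unreached tail, list its mode, and follow the edges in that bucket. Each edge is handled a bounded number of times, so this takes time $O(s)$.

After zero rows are discarded, Steps 2 and 5 are minimum-cost flow problems with $O(s)$ vertices and arcs, unit capacities and polynomially bounded integer costs. By~\cite{flow}, an optimal integral flow in a network with $E$ arcs and polynomially bounded integer demands, capacities and costs can be computed deterministically in time $E^{1+o(1)}$. The total time is $s^{1+o(1)}$. The staircase is specified by $\pi$ and $L$, and is not written out.\qed

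\medskip
\noindent\textbf{Proof of Theorem~\ref{th:star}:}
Let $\sigma$ have $h$ segments of mode 1, and let $\J$ be feasible for $\sigma$, so that $x\in\J$. For any realization, consider the initial conditions supported on the $N-|\J|$ unmeasured inputs. The measured inputs remain zero. On each segment of mode 1, the derivative $\dot x$ is a constant that depends linearly on the initial condition. If $N-|\J|>h$, then some nonzero initial condition makes all these constants vanish, and $y\equiv0$. Therefore
\begin{equation}\label{eq:star}
N-|\J|\le h .
\end{equation}

For (a) with $R\ge1$, concatenate $R$ blocks that are alternately $(m,\dots,1)$ and $(1,\dots,m)$, and merge equal neighbors. The result has at least $R$ rounds and exactly $\lceil R/2\rceil$ segments of mode 1. For $R=0$, use the constant mode 2. Inequality~\eqref{eq:star} gives the bound on the number of sensors. The choices $R=2L-2$ and $R=2N-4$ give the statements about the thresholds.

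For (b), rename the modes of the star so that any prescribed mode plays the role of mode 1. By~\eqref{eq:star}, each of the $m$ modes must occupy at least $L$ segments.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:chain}:}
(a) Fix a realization and an index $j\le\min\{m,L\}$. The variable $v_j$ is constant on each segment of mode $j$, since $j=L$ or $k_{j+1}\ne j$. The initial conditions supported on $v_j,\dots,v_L$ form a space of dimension $L-j+1$. If mode $j$ has fewer segments than that, then some nonzero such initial condition makes $v_j$ vanish on all of them. The variables $v_{j-1},\dots,v_0$ then vanish identically, and so does the output. Observability thus requires at least
\[
\sum_{j=1}^{\min\{m,L\}}(L-j+1)=\Lambda(m,L)
\]
segments.

(b) Put $t_0=0$. As long as every mode is active somewhere in $[t_{i-1},T_f)$, let $\lambda_i$ be the mode whose first activation in that interval comes last, and let $t_i$ be the time of that activation. Since $m\ge2$, the time $t_i$ is a switching instant greater than $t_{i-1}$. The construction therefore stops at some $t_q$, and some mode $\lambda_{q+1}$ is inactive on $[t_q,T_f)$. Put $t_{q+1}=T_f$. Cutting just after $t_1,\dots,t_{q-1}$ shows that $R(\sigma)\ge q$, so $q+1\le L$.

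Choose $k_{L+1-i}=\lambda_i$ for $1\le i\le q+1$, and choose the other labels arbitrarily. Start with $v_L=1$ and all other variables zero. We claim that $v_{L-i}$ vanishes on $[0,t_i)$ for $1\le i\le q+1$. Indeed, its derivative vanishes on $[0,t_{i-1})$ by induction, and it vanishes on $[t_{i-1},t_i)$ because $\lambda_i$ is inactive there. So $v_{L-q-1},\dots,v_0$ vanish identically, and $y\equiv0$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:hard}:}
We reduce from set cover, which is NP-complete~\cite{karp}. An instance has $\nu$ elements, $q$ sets and a budget $b\le q$. The states are a hub $x_0$ and variables $x_1,\dots,x_q$ for the sets. The inputs are $q+1$ copies of each element, together with $g=(3+2(q+1)\nu)^{\lceil1/\varepsilon\rceil}$ padding inputs. The edges are as follows.
\begin{itemize}
\item Mode 1 has an edge from every other variable to $x_0$.
\item Mode 2 has a self-loop at every variable except $x_0$, and an edge from each copy of an element to the variable of each set that contains the element.
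\end{itemize}
Put $h=q+g$. Then $N=1+h+(q+1)\nu$, and $2h-1=2N-3-2(q+1)\nu\ge2N-N^\varepsilon$. For fixed $\varepsilon$, the construction takes polynomial time.

Every feasible set contains $x_0$, by condition (i). Let $\J$ contain $x_0$. Let $X$ consist of the variables other than $x_0$ that lie in $\J$ or have an edge of mode 2 into $\J$. Let $Y$ consist of the remaining variables other than $x_0$. No edge leads from $Y\cup\{x_0\}$ to $X$. We claim that $\J$ is feasible for $\sigma$ if and only if $|Y|\le h$.

Suppose that $|Y|>h$. For initial conditions supported on $Y$, the variables in $X$ remain zero. As in the proof of~\eqref{eq:star}, some nonzero such initial condition gives $x_0\equiv0$. So $\J$ is not feasible.

Suppose that $|Y|\le h$. Set the parameters of all edges leaving $X$ to zero. The system becomes the direct sum of a system on $X$ and a system on $Y\cup\{x_0\}$. On $X$, choose distinct self-loop weights and nonzero edge weights. The matrix of mode 2 then has simple eigenvalues, and the eigenvector for the loop at a variable is nonzero at that variable and at all its out-neighbors. Every eigenvector is thus seen by a sensor, so mode 2 alone makes the first summand observable. In the second summand, the set $\{x_0\}$ is admissible and leaves $|Y|\le h$ variables unmeasured. Since $R(\sigma)=2h-1$, Theorem~\ref{th:conditions} gives a realization that is observable along $\sigma$ (the case $Y=\emptyset$ is trivial). This proves the claim.

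The inequality $|Y|\le h$ is equivalent to $|X|\ge(q+1)\nu$. Hence a cover by at most $b$ sets gives a feasible set of size at most $b+1$. Conversely, let $\J$ be feasible with $|\J|\le b+1$, and let its measured sets cover $\nu'$ elements. Then
\[
(q+1)\nu\le|X|\le(q+1)\nu'+b<(q+1)(\nu'+1),
\]
so $\nu'=\nu$. The optimal value is therefore at most $b+1$ exactly when a cover by at most $b$ sets exists.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:control}:}
Add states $\xi$ with $\dot\xi=H_{\sigma(t)}z$, and take $\xi$ as the output. The extended system has a mode-independent output and $L=N$. Since $\xi\equiv0$ if and only if $\xi(0)=0$ and $y\equiv0$, the two systems are observable along the same signals. In particular, the extended system is jointly observable, and Theorem~\ref{th:numeric}(c) and (a) give the two upper bounds.

For sharpness, take the chain of Theorem~\ref{th:chain}(a) on $v_0,\dots,v_N$, with all $a_j=1$. It is jointly observable, and hence observable along some signal by Theorem~\ref{th:numeric}. It is the extension, with $\xi=v_0$, of an $N$-dimensional system on $v_1,\dots,v_N$. That system therefore needs $\Lambda(m,N)$ segments.

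For controllability, let $\Phi(T_f,t)$ be the transition matrix under $\sigma$. A vector $\zeta$ is orthogonal to all states reachable at time $T_f$ if and only if $B_{\sigma(t)}^\intercal\Phi(T_f,t)^\intercal\zeta=0$ for almost all $t$. Thus controllability along $\sigma$ is equivalent to observability of the system with matrices $M_k^\intercal$ and output matrices $B_k^\intercal$ along the reversed signal. Reversal preserves the numbers of switches and of rounds.\qed

\end{document}
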